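# Minimax Rates from Metric Entropy by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the Yang–Barron minimax lower bound. It consists of one count and one application of Jensen's inequality, and it needs a weaker entropy condition than the original. We then derive the characterization of minimax rates by metric entropy for bounded densities, convex density classes and Gaussian regression.

## 1 Introduction

No estimator can be accurate over a class that has many well-separated members but only a small Kullback-Leibler (K-L) net. Theorem 1 of Yang and Barron (1999) makes this precise, and our purpose is to simplify its proof. (We use the numbering of their March 1997 preprint.) We also prove the accompanying upper bound, their Theorem 2, and the principal consequence of the two, their Proposition 1, which reads as follows.

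Let $\mathcal F$ be a function class whose packing entropy $M(\epsilon)$ under a distance $d$ is finite for every $\epsilon>0$. Suppose the class is *rich*, meaning that
$$\liminf_{\epsilon\to0}M(\epsilon/2)/M(\epsilon)>1 .$$
Put $\epsilon_n=\inf\{\epsilon>0: M(\epsilon)\le n\epsilon^2\}$. This is the solution of $M(\epsilon)=n\epsilon^2$ whenever a solution exists. We write $\asymp$ for equality up to constant factors.

**Proposition 1** (Yang and Barron): For $n$ independent observations,
$$\inf_{\hat f}\sup_{f\in\mathcal F}E_f\,d^2(f,\hat f)\asymp\epsilon_n^2$$
in each of these settings.

1. The members of $\mathcal F$ are densities with values in a fixed interval $[a,b]\subset(0,\infty)$, and $d^2$ is squared $L_2$ distance, squared Hellinger distance or K-L divergence.
2. $\mathcal F$ is a convex set of densities bounded by $C$, some $f^*\in\mathcal F$ is bounded away from zero, and $d$ is $L_2$ distance.
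3. The observations are pairs $(X,Y)$, where $X\sim P_X$ and $Y$ given $X$ is $\mathrm{Normal}(f(X),\sigma^2)$. Here $P_X$ and $\sigma>0$ are fixed, $|f|\le C$ for all $f\in\mathcal F$, and $d$ is $L_2(P_X)$ distance.

The usual proof of the lower bound has three stages. Estimation is reduced to testing under a uniform prior on a packing set. Fano's inequality is established and applied. Finally, the information term in that inequality is bounded by constructing a mixture over a K-L net.

The shortest treatments we know streamline the middle stage. Guntuboyina (2011) and Baraud (2018) apply convexity to the formula for the Bayes testing risk. Gerchinovitz, Ménard and Stoltz (2020) use data processing, joint convexity of the divergence and a bound on binary entropy. The global entropy must then be brought in by a further step, which in Guntuboyina's paper is again the mixture bound.

The argument here is as follows. An estimator assigns to each point of a packing set $N$ the event that it lands near that point, and these events are disjoint. Each member of a net $G$ has one unit of probability to share among them. Hence some packing point receives at most $|G|/|N|$ from its own neighbor in the net. Jensen's inequality for this single pair of distributions finishes the proof. We need no prior, Bayes test, mutual information, data processing inequality or mixture.

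The ingredients have precedents. Selecting an unlikely event from a disjoint family is an idea of Rissanen (1984), which Yang and Barron use for redundancy in their Theorem 8. A ratio of two cardinalities appears in their Lemma 7, where it produces a local packing set for Fano's inequality. Gerchinovitz, Ménard and Stoltz let the reference distribution depend on the hypothesis, and our inequality (4) could also be deduced from their Proposition 4 once the count (2) is made. Our Jensen step is the Donsker–Varadhan inequality for a multiple of an indicator, as in Kipnis and Landim (1999, Appendix 1). Birgé (2005) and Massart (2007) use the same variational inequality to prove versions of Fano's lemma. What we add is the observation that counting over the net and the packing set together leaves only a two-point comparison to make.

Section 2 proves the two bounds. The upper bound is Yang and Barron's own argument, which we include for completeness and do not claim to improve. Section 3 proves Proposition 1.

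## 2 Main results

Let $\{p_\theta:\theta\in\Theta\}$ be densities with respect to a $\sigma$-finite measure $\mu$. We observe an i.i.d. sample $X^n=(X_1,\dots,X_n)$ from $p_\theta$, where $\theta\in S$, and write $P_\theta$ for its law. Estimators take values in a set $\overline S$ with $S\subseteq\overline S\subseteq\Theta$. The distance $d$ is a nonnegative function on $\overline S\times\overline S$, not necessarily symmetric, and the losses $d(\theta,\hat\theta)$ are assumed measurable.

Write $D(p\|g)=\int p\log(p/g)\,d\mu$ for the K-L divergence, $d_K$ for its square root, and $d_H^2(p,g)=\int(\sqrt p-\sqrt g)^2d\mu$. For a density $g$, let $g^n$ be its $n$-fold product and $Q_g$ the law with density $g^n$.

**Definition 1:** A finite set $N\subseteq S$ is a $\delta$-packing set if $d(\theta,\theta')>\delta$ for all distinct $\theta,\theta'\in N$. The largest value of $\log|N|$ is the packing entropy $M_d(\delta)$, assumed finite.

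**Definition 2:** A finite set $G$ of densities is a K-L $\epsilon$-net if every $\theta\in S$ has some $g_\theta\in G$ with $D(p_\theta\|g_\theta)\le\epsilon^2$.

The only assumption on $d$ is Yang and Barron's local triangle inequality.

**Condition 0:** There are $0<A\le1$ and $\epsilon_0>0$ such that
$$d(\theta,t)+d(\theta',t)\ge A\,d(\theta,\theta')$$
whenever $\theta,\theta'\in S$, $t\in\overline S$, and both terms on the left are at most $\epsilon_0$.

### 2.1 Minimax lower bound

**Theorem 1:** Assume Condition 0. Let $G$ be a K-L $\epsilon$-net, and let $0<\delta\le2\epsilon_0$ satisfy
$$M_d(\delta)\ge\log|G|+2n\epsilon^2+2\log2.\tag{1}$$
Then for every estimator $\hat\theta$ there is a $\theta\in S$ with
$$P_\theta\{d(\theta,\hat\theta)\ge A\delta/2\}\ge1/2,\qquad\text{and hence}\qquad E_\theta\,d^2(\theta,\hat\theta)\ge A^2\delta^2/8 .$$

**Proof:** Let $N$ be a largest $\delta$-packing set and put $\lambda=|N|/|G|$. The events $B_\theta=\{d(\theta,\hat\theta)<A\delta/2\}$, $\theta\in N$, are disjoint, since on $B_\theta\cap B_{\theta'}$ Condition 0 would give $d(\theta,\theta')<\delta$. Therefore
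$$\sum_{\theta\in N}Q_{g_\theta}(B_\theta)\le\sum_{g\in G}\sum_{\theta\in N}Q_g(B_\theta)\le|G|.\tag{2}$$
So we can fix $\theta\in N$ such that $g=g_\theta$ and $B=B_\theta$ satisfy $Q_g(B)\le1/\lambda$. By Jensen's inequality,
$$P_\theta(B)\log\lambda-nD(p_\theta\|g)=E_\theta\log\frac{\lambda^{1_B}\,g^n(X^n)}{p_\theta^n(X^n)}\le\log\bigl(\lambda Q_g(B)+Q_g(B^c)\bigr)\le\log2.\tag{3}$$
(The logarithm is integrable because $D(p_\theta\|g)\le\epsilon^2<\infty$.) With (1), this gives
$$P_\theta(B)\le\frac{n\epsilon^2+\log2}{\log|N|-\log|G|}\le\frac12.\tag{4}$$
∎

**Remarks:**

1. Yang and Barron's Theorem 1 is a special case. Their hypotheses supply a K-L $\epsilon_n$-net with $\log|G|\le n\epsilon_n^2$, and a separation $\delta\le2\epsilon_0$ with $M_d(\delta)\ge4n\epsilon_n^2+2\log2$. Then (1) holds with $\epsilon=\epsilon_n$, and both conclusions are theirs, with the same constants. The factor 4 could be lowered to 3.

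2. The mixture argument bounds the probability of success by $(\log|G|+n\epsilon^2+\log2)/\log|N|$. Inequality (4) subtracts $\log|G|$ from both the numerator and the denominator. It is therefore at least as strong whenever that fraction is below 1.

3. The difference matters in finite dimensions. Suppose that for some $m>0$ we have $M_d(\delta)\ge m\log(1/\delta)-O(1)$, and K-L $\epsilon$-nets with $\log|G|\le m\log(1/\epsilon)+O(1)$. Then (1) holds for large $n$ with $\epsilon=n^{-1/2}$ and $\delta=c\epsilon$, where $c>0$ is a small constant. This gives a lower bound of order $1/n$. The mixture bound misses this rate, and Yang and Barron recover it by a separate local entropy argument in their Section 8.

### 2.2 Upper bound

The estimator is that of Barron (1987) and Yang and Barron. Given a K-L $\epsilon$-net $G$, define
$$Z_i=\sum_{g\in G}g(X_1)\cdots g(X_i),\qquad \hat p_i=\frac1{Z_i}\sum_{g\in G}g(X_1)\cdots g(X_i)\,g,\qquad \bar p=\frac1n\sum_{i=0}^{n-1}\hat p_i ,$$
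so that $Z_0=|G|$. If $Z_i=0$, let $\hat p_i$ be a fixed member of $G$. This event is null under each $\theta\in S$, because $g_\theta(X_j)>0$ almost surely. Note that $\bar p$ always lies in the convex hull of $G$.

**Theorem 2:** For every $\theta\in S$,
$$E_\theta D(p_\theta\|\bar p)\le\epsilon^2+n^{-1}\log|G|.\tag{5}$$
Suppose further that the hypotheses of Theorem 1 hold, that $\log|G|\le n\epsilon^2$, that $A_0d^2\le d_K^2$ on $\overline S$ for some $A_0>0$, and that $\bar p$ is an allowed estimator. Then
$$\frac{A_0A^2}{8}\,\delta^2\le A_0\inf_{\hat\theta}\sup_{\theta\in S}E_\theta d^2(\theta,\hat\theta)\le\inf_{\hat\theta}\sup_{\theta\in S}E_\theta d_K^2(\theta,\hat\theta)\le2\epsilon^2 .$$

**Proof:** Use in turn the convexity of $-\log$, the identity $\hat p_i(X_{i+1})=Z_{i+1}/Z_i$, and the bound $Z_n\ge g_\theta^n(X^n)$:
$$nE_\theta D(p_\theta\|\bar p)\le\sum_{i=0}^{n-1}E_\theta\log\frac{p_\theta(X_{i+1})}{\hat p_i(X_{i+1})}=E_\theta\log\frac{|G|\,p_\theta^n(X^n)}{Z_n}\le\log|G|+n\epsilon^2 .$$
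The expectations may be added because the negative part of each logarithm in the sum has mean at most 1. This proves (5). The two-sided bound follows from (5) and Theorem 1. ∎

## 3 Application in density estimation and regression

We now prove Proposition 1. Constants do not depend on $n$, and $n$ is taken large.

For densities $f,g$ with values in $[a,b]\subset(0,\infty)$ we have the standard comparisons
$$\frac{\|f-g\|_2^2}{4b}\le d_H^2(f,g)\le D(f\|g)\le\int\frac{(f-g)^2}{g}\,d\mu\le\frac{\|f-g\|_2^2}{a}.\tag{6}$$
The first uses $(\sqrt f+\sqrt g)^2\le4b$. The second and third are $\log t\le t-1$ at $t=\sqrt{g/f}$ and at $t=f/g$, integrated against $f$. The second holds for arbitrary densities.

Since $M$ is finite, and positive near zero, $\epsilon_n$ is positive and tends to zero. Letting $\epsilon$ approach $\epsilon_n$ from each side in its definition, and using that $M$ is nonincreasing, we get
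$$\log2\le M(2\epsilon_n)\le n\epsilon_n^2\le M(\epsilon_n/2).\tag{7}$$
Let $G$ be a largest $2\epsilon_n$-packing set in $\mathcal F$. Then $\log|G|\le n\epsilon_n^2$. By maximality, each $f\in\mathcal F$ has some $g\in G$ with $\min\{d(f,g),d(g,f)\}\le2\epsilon_n$.

### 3.1 Densities bounded above and below

By (6), there is a constant $L$ such that $G$ is a K-L $\sqrt L\,\epsilon_n$-net. The estimator $\bar p$ then has K-L risk at most $(L+1)\epsilon_n^2$ by (5). Its values lie in $[a,b]$, so (6) gives the upper bound for all three losses.

For the lower bound, Condition 0 holds with any $\epsilon_0$. This is clear for the two metrics. For $d_K$, let $f,f'\in\mathcal F$ and let $h$ be any density. By (6),
$$d_K(f,h)+d_K(f',h)\ge d_H(f,f')\ge\sqrt{a/(4b)}\;d_K(f,f').$$
By richness, there is a $\rho>1$ with $M(\epsilon/2)\ge\rho M(\epsilon)$ for all small $\epsilon$. Fix an integer $k$ with $\rho^k\ge2L+3$ and put $\delta=2^{-k-1}\epsilon_n$. By (7),
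$$M(\delta)\ge(2L+3)\,n\epsilon_n^2\ge\log|G|+2nL\epsilon_n^2+2\log2.\tag{8}$$
This is (1), so Theorem 1 gives a lower bound of order $\epsilon_n^2$.

### 3.2 Convex classes under $L_2$ loss

We use Yang and Barron's device of mixing with a fixed density. Taking that density to be $f^*$ lets one auxiliary class serve for both bounds.

The class $\mathcal F_0=\{(f+f^*)/2:f\in\mathcal F\}$ is bounded above and away from zero, and its packing entropy is $M(2\epsilon)$. It is therefore rich, and its critical radius $\inf\{\epsilon>0:M(2\epsilon)\le n\epsilon^2\}$ lies in $[\epsilon_n/2,\epsilon_n]$. By Section 3.1, its minimax risk is of order $\epsilon_n^2$. Since $\mathcal F_0\subseteq\mathcal F$, the lower bound follows.

For the upper bound, replace each observation, independently with probability $1/2$, by a fresh draw from $f^*$. The result is an i.i.d. sample from $(f+f^*)/2$. Apply to it the estimator $\bar p$ for $\mathcal F_0$, which lies in $\mathcal F_0$ by convexity. Then $\hat f=2\bar p-f^*$ lies in $\mathcal F$, and
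$$E\|f-\hat f\|_2^2=4E\|(f+f^*)/2-\bar p\|_2^2=O(\epsilon_n^2).$$
Averaging $\hat f$ over the auxiliary randomness gives a nonrandomized density estimator whose risk is no larger.

### 3.3 Nonparametric regression

The K-L divergence between the laws of $(X,Y)$ under $f$ and under $g$ is $d^2(f,g)/(2\sigma^2)$. So $G$ indexes a K-L $\sqrt L\,\epsilon_n$-net with $L=2/\sigma^2$. As $d$ is a metric, (8) and Theorem 1 give the lower bound as before.

For the upper bound, keep only the sign of each response. This takes the place of the minimum Hellinger distance argument in Yang and Barron's Theorem 10. The pair $(X,\operatorname{sign}Y)$ has the probit density
$$h_f(x,s)=\Phi(sf(x)/\sigma),\qquad s=\pm1,$$
with respect to $P_X$ times counting measure, where $\Phi$ is the standard normal distribution function. These densities take values in $[\Phi(-C/\sigma),1]$. Since $\Phi'$ is bounded above and away from zero on $[-C/\sigma,C/\sigma]$,
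$$\|h_f-h_g\|_2\asymp d(f,g)\qquad\text{uniformly over all } |f|,|g|\le C.\tag{9}$$

By (6) and (9), $\{h_g:g\in G\}$ is a K-L net of radius $O(\epsilon_n)$ for $\{h_f:f\in\mathcal F\}$. The estimator $\bar p$ built from this net is a convex combination of its members. It therefore equals $h_{\hat f}$, where $\hat f(x)=\sigma\Phi^{-1}(\bar p(x,1))$ satisfies $|\hat f|\le C$. Now (9), (6) and (5) give, uniformly in $f\in\mathcal F$,
$$E_f\,d^2(f,\hat f)\asymp E_f\,D(h_f\|\bar p)=O(\epsilon_n^2).$$
Proposition 1 is proved. ∎
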